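\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\re}{\mathbb R}
\newcommand{\en}{\mathcal E}
\newcommand{\sE}{\mathsf E}
\newcommand{\sP}{\mathsf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\nm}[1]{\langle #1 \rangle}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Poincar\'e's Observation with interactions,\\ and its failure in a diluted spin glass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

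\begin{abstract}\noindent
Take a random point of an energy surface in $n$ dimensions. For suitable additive Hamiltonians, $k=o(n)$ of its coordinates are nearly Gibbs distributed. We ask what happens when the coordinates interact. We allow any extensive Hamiltonian containing an unobserved, decoupled part that obeys a local limit theorem, such as kinetic energy. The microcanonical and canonical marginals, matched by mean energy, then merge in measure over an interval of temperatures if and only if the canonical marginal traces a curve of total variation length $o(\sqrt n)$.

This criterion reveals a phase transition in the equivalence of ensembles. Consider the zero-field Viana--Bray spin glass, with symmetric couplings having a density and finite variance. On intervals above the critical temperature, the ensembles are equivalent on the first $k$ spins exactly when $k=o(n)$. On every interval below it they are inequivalent already for $k=2$, along a set of $n$ of density one, although their relative entropy per spin vanishes in probability. For the bond-diluted Edwards--Anderson model with the same couplings, equivalence on all finite windows holds if and only if even correlations cluster on average.
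\end{abstract}

\section{Notation and Definitions}

Poincar\'e's Observation, in the form given by Diaconis and Freedman \cite{df}, says that $k=o(n)$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\re^n$ are nearly independent standard normals. Johnson \cite{johnson} extended this, in relative entropy, to the energy surfaces of additive Hamiltonians. Both results are instances of the equivalence of ensembles, and in both the Gibbs measure is a product.

In this paper the coordinates interact. We find a necessary and sufficient condition for equivalence, which assumes an unobserved heat bath but no decay of correlations. We then show that in a standard diluted spin glass with continuous couplings, the rule $k=o(n)$ is exact down to the critical temperature. Below that temperature, equivalence fails even for two coordinates. All these statements are averaged over an interval of temperatures, which may be as short as we please.

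A \emph{system} consists of a $\sigma$-finite measure space $(\Omega,\lambda)$, a Hamiltonian $H:\Omega\to\re$, and a measurable map $\pi$ on $\Omega$ describing what we observe. We assume that $Z_\beta=\int e^{-\beta H}d\lambda$ is finite and non-zero for all $\beta>0$. The canonical ensemble is $\mu_\beta=e^{-\beta H}\lambda/Z_\beta$. We write $\nm{\cdot}_\beta$, $\var_\beta$ and $\cov_\beta$ for its moments, and $\en(\beta)=\nm{H}_\beta$.

Fix a width $\Delta\in[0,\infty]$. If $\Delta>0$, the microcanonical ensemble $\nu_E$ is the normalised restriction of $\lambda$ to the shell $\{E-\Delta\le H\le E\}$. If $\Delta=0$, it is the Liouville measure on the surface $\{H=E\}$; see (\ref{eq:bath}) below.

We consider sequences of systems indexed by a size $n$, which we often omit from the notation. Throughout, $I\subset(0,\infty)$ is a compact interval of positive length, $\|m\|=\sup_{|f|\le1}\int f\,dm$ is the total variation norm, and $D(\cdot\|\cdot)$ is relative entropy. Put
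\[
\delta_n(\beta)=\|\pi\nu_{\en(\beta)}-\pi\mu_\beta\|.
\]
If a microcanonical ensemble is undefined, we give distances to it their largest possible values. We call the ensembles \emph{equivalent on $I$} if $\int_I\delta_n(\beta)\,d\beta\to0$. The additive case is as follows.

\begin{theorem}[\cite{johnson}]\label{thm:old}
Let $H=\sum_{i\le n}f(x_i)$, with $f$ in the class defined in \cite{johnson}, which contains $|x|^p$ for $p\ge1$. Let $\Delta=0$, and let $\pi$ record the first $k\le n/2$ coordinates. Then for fixed $\beta$,
\[
D(\pi\nu_{\en(\beta)}\|\pi\mu_\beta)\le\log\frac n{n-k}+O(n^{-1/2}),
\]
and $\delta_n(\beta)\to0$ only if $k/n\to0$.
\end{theorem}

For an interacting system, the number of observed coordinates is not the relevant quantity. What matters is how fast their law moves with temperature. Define the \emph{speed} and \emph{length}
\[
V_n(\beta)=\|\partial_\beta\,\pi\mu_\beta\|=\sup_{|f|\le1}|\cov_\beta(f\circ\pi,H)|,
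\qquad L_n(I)=\int_IV_n(\beta)\,d\beta .
\]
This is a total variation analogue of thermodynamic length \cite{crooks}. We always have
\begin{equation}\label{eq:apriori}
\int_IV_n(\beta)^2d\beta\le\int_I\var_\beta(H)\,d\beta=\en(\min I)-\en(\max I),
\end{equation}
so $L_n(I)=O(\sqrt n)$ whenever the energy is $O(n)$.

Our first theorem concerns the class $\mathcal F$ of Definition \ref{def:f}. Roughly, the energy must be $O(n)$, and must contain a decoupled, unobserved term satisfying a local limit theorem. The rest of the Hamiltonian is arbitrary.

\begin{theorem}\label{thm:main}
For a sequence of systems in $\mathcal F$, the following are equivalent.
\begin{enumerate}
\item[(a)] The ensembles are equivalent on $I$.
\item[(b)] $L_n(I)=o(\sqrt n)$.
\item[(c)] For any measurable functions $E_n$ with $\sup_I|E_n-\en|=O(\sqrt n)$, the relative entropy $D(\pi\nu_{E_n(\beta)}\|\pi\mu_\beta)$ tends to zero in Lebesgue measure on $I$.
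\end{enumerate}
\end{theorem}

Thus an observer can distinguish the ensembles exactly when the observation works as a thermometer of precision $n^{-1/2}$. For $k$ independent coordinates the speed has order $\sqrt k$, which explains the condition in Theorem \ref{thm:old}. A very weak form of mixing can replace independence.

\begin{corollary}\label{cor:mix}
For a sequence in $\mathcal F$, let $\pi^1=\pi,\pi^2,\dots,\pi^r$, with $r=r(n)$, be observations such that the pairs $(\pi^j,H)$ have the same law under each $\mu_\beta$. Put
\[
\omega_n(\beta)=r^{-2}\sum_{i,j\le r}\ \sup_{|f|\le1}|\cov_\beta(f\circ\pi^i,f\circ\pi^j)|.
\]
If $\int_I\omega_n\to0$, then the ensembles are equivalent on $I$.
\end{corollary}

\begin{proof}
Replacing $f\circ\pi$ by $r^{-1}\sum_jf\circ\pi^j$ leaves its covariance with $H$ unchanged. Hence $V_n^2\le\omega_n\var_\beta(H)$. Now (\ref{eq:apriori}) and Cauchy--Schwarz give condition (b).
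\end{proof}

For example, in a translation-invariant system on a torus, the $\pi^j$ may be well-separated translates of a cube of volume $o(n)$. No rate of decorrelation is needed.

Our main applications are to spin glasses. On a multigraph with $n$ vertices, let $\lambda$ be counting measure on $\{\pm1\}^n$ and let
\begin{equation}\label{eq:sg}
H(\sigma)=-\sum_eJ_e\sigma_e ,
\end{equation}
where $\sigma_e$ is the product of the spins at the ends of the edge $e$. The $J_e$ are independent copies of a variable $J$, independent of the graph. We write $\ep$ for the average over the graph and couplings. The ensembles, and the energy $\en(\beta)$, are defined separately for each realisation. Since the spins are discrete we take $\Delta\in(0,\infty]$.

In the Viana--Bray model \cite{vb} with mean degree $\alpha>0$, the number of edges is Poisson with mean $\alpha n/2$, and all endpoints are independent and uniform. Define $\beta_c$ by $\alpha\,\ep\tanh^2(\beta_cJ)=1$, with $\beta_c=\infty$ if $\alpha\le1$.

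\begin{theorem}\label{thm:vb}
Consider the Viana--Bray model, where $J$ is symmetric and has a density and finite variance. Fix $\Delta\in(0,\infty]$, and let $\pi$ record the first $k=k(n)$ spins.
\begin{enumerate}
\item[(a)] If $I\subset(0,\beta_c]$, then $\ep\int_I\delta_n\to0$ if and only if $k/n\to0$.
\item[(b)] If $\alpha>1$ and $I\subset[\beta_c,\infty)$, there is $c>0$ such that $\ep\int_I\delta_n\ge c$ for all $n$ outside a set of density zero and all $2\le k\le n$.
\end{enumerate}
\end{theorem}

For $k=2$, $\delta_n$ is the absolute difference between the two predictions for the mean of $\sigma_1\sigma_2$. The failure in (b) is not caused by thinness of the shell, since $\Delta=\infty$ is allowed. It is also invisible to thermodynamics: by Corollary \ref{cor:global}, the relative entropy between the \emph{full} ensembles is typically at most $\frac12\log n+O(1)$ in both phases.

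Frustration is essential here. If $J$ is replaced by $|J|$, Griffiths' inequality makes every correlation monotone in $\beta$, so $L_n(I)\le2^k$. For fixed $k$, Proposition \ref{prop:random} then gives equivalence on every interval.

The same mechanism operates in finite dimensions. In the bond-diluted Edwards--Anderson model \cite{ea}, each edge of the torus $(\mathbb Z/\ell\mathbb Z)^d$ is kept independently with probability $q\in(0,1)$, and $n=\ell^d$. Write $\sigma_A=\prod_{i\in A}\sigma_i$.

\begin{theorem}\label{thm:ea}
Consider the bond-diluted Edwards--Anderson model with $d\ge2$, and with $J$ and $\Delta$ as in Theorem \ref{thm:vb}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\ep\int_I\delta_n\to0$ whenever $\pi$ records the spins in a fixed finite set.
\item[(b)] For all finite $A,A'\subset\mathbb Z^d$ of even size,
\[
\int_I\frac1n\sum_x\ep|\cov_\beta(\sigma_{A+x},\sigma_{A'})|\,d\beta\to0 .
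\]
\end{enumerate}
\end{theorem}

Condition (b) says that the Gibbs measure is not a genuine mixture of locally distinguishable states, apart from the global spin flip. At low temperature the droplet picture predicts this, and replica symmetry breaking predicts the opposite; see \cite{ns}. We do not decide between them, but Theorem \ref{thm:ea} shows that the equivalence of ensembles in this model is the same question.

We turn to earlier work. For independent coordinates, the sharp condition $k=o(n)$ goes back to \cite{df,df2}. For interacting systems there are two main strands.

The first proves that the relative entropy per site vanishes. In translation-invariant models this identifies limit points of the microcanonical ensemble as Gibbs states; see Georgii \cite{georgii} and Lewis, Pfister and Sullivan \cite{lps}. Touchette \cite{touchette} relates equivalence at this level to concavity of the entropy. The replica studies of microcanonical spin glasses in \cite{bn,bt} likewise compare thermodynamic quantities and phase diagrams. Theorem \ref{thm:vb} shows that vanishing relative entropy per site can coexist with different two-spin marginals on every interval of a phase.

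The second strand compares marginals directly, under sufficient conditions such as a central limit theorem or exponential mixing. It includes Dobrushin and Tirozzi \cite{dt}, Cancrini and Martinelli \cite{cm}, and for quantum systems Brand\~ao and Cramer \cite{bc} and Tasaki \cite{tasaki}. These results apply at a given temperature, and several give rates, which ours do not. The idea of smoothing the energy with an independent part of the system belongs to this tradition. We know of no earlier necessary and sufficient condition for the marginals of a general interacting system.

Finally, the sensitivity of spin glasses to temperature was predicted by McKay, Berker and Kirkpatrick \cite{mbk}, from decimation, and by Bray and Moore \cite{bm}. The picture of level crossings on the scale $n^{-1/2}$ appears in \cite{km,ry}. Aronow and Lopatto \cite{al} prove chaos between two fixed temperatures in the Sherrington--Kirkpatrick model. Our criterion needs a lower bound on the scale $n^{-1/2}$ itself, which we obtain by decimating vertices of degree two. This step uses both the dilution and the density of $J$. We make no claim about $\pm1$ couplings or undiluted models.

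\section{Class of Systems Considered}

Write $\varphi_v$ for the $N(0,v)$ density. If $\Delta>0$, let $\xi$ be an independent variable with density $\varrho_\beta(s)\propto e^{-\beta s}$ on $[0,\Delta]$. If $\Delta=0$, let $\xi=0$.

\begin{definition}\label{def:f}
A sequence of systems is in $\mathcal F$ if the following hold.
\begin{enumerate}
\item $\en(\beta)=O(n)$ for each $\beta>0$.
\item For large $n$, $(\Omega,\lambda)$ is a product of two measure spaces, $H(x,z)=U(x)+B(z)$, and $\pi$ depends only on $x$.
\item Under $\mu_\beta$, the variable $B+\xi$ has a density $b_\beta$. There are numbers $c_n(\beta)$ and a continuous function $v>0$ such that, locally uniformly in $\beta$,
\[
\sup_{r\in\re}\big|\sqrt n\,b_\beta(c_n(\beta)+r\sqrt n)-\varphi_{v(\beta)}(r)\big|\to0 .
\]
\end{enumerate}
\end{definition}

For $\Delta>0$, the function $e^{\beta s}b_\beta(s)$ is proportional to the measure of $\{s-\Delta\le B\le s\}$. Hence, for every $\beta$, the $x$-marginals satisfy
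\begin{equation}\label{eq:bath}
\nu_E(dx)=\frac{b_\beta(E-U(x))}{\nm{b_\beta(E-U)}_\beta}\,\mu_\beta(dx).
\end{equation}
For $\Delta=0$ we take $e^{\beta s}b_\beta(s)$ proportional to one fixed version of the density of states of $B$. Then (\ref{eq:bath}) is the $x$-marginal of the Liouville measure.

\begin{example}
Let $B=\sum_{i\le m}z_i^2/2$ be the kinetic energy of $m\sim an$ unobserved momenta, where $a>0$. Then $B$ has a Gamma law, and Stirling's formula gives Condition 3 with $v=a/(2\beta^2)$. The potential energy may be any function for which $Z_\beta$ is finite and Condition 1 holds.
\end{example}

Diluted spin glasses contain a heat bath of their own. Call an edge \emph{isolated} if its endpoints are distinct and meet no other edge.

\begin{proposition}\label{prop:random}
Consider (\ref{eq:sg}) on random multigraphs with $M_n$ edges, where $\ep M_n=O(n)$. Suppose $J$ has a density and finite variance, $\Delta>0$, and $\pi$ records the spins in a given set. Suppose there are $a,C>0$ such that, with probability tending to one, $M_n\le Cn$ and at least $an$ isolated edges avoid that set.

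Then, on a suitable probability space, every subsequence has a further subsequence which is almost surely in $\mathcal F$. Consequently, along any subsequence,
\[
\ep\int_I\delta_n\to0\quad\text{if and only if}\quad \ep L_n(I)=o(\sqrt n).
\]
\end{proposition}

\begin{proof}
Choose $\lfloor an\rfloor$ of these edges, by a rule depending only on the graph, and let $B$ be their energy. We can arrange that their couplings are the first terms of a single i.i.d.\ sequence $J_1,J_2,\dots$. Along a further subsequence, almost surely, the edges exist for large $n$ and $\sum_e|J_e|=O(n)$. This gives Conditions 1 and 2.

Under $\mu_\beta$, the variable $B$ is a sum of independent terms $\pm J_j$. These have variances $J_j^2\sech^2(\beta J_j)$, and third absolute central moments bounded locally uniformly in $\beta$. The characteristic functions $\phi_j$ of the centred terms satisfy
\[
|\phi_j(u)|^2=1-\sech^2(\beta J_j)\sin^2(uJ_j).
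\]
Apply the uniform strong law of large numbers to $\sech^2(\beta J)\sin^2(uJ)/u^2$, extended continuously to $u=0$. Its mean is positive, since $J$ has a density. Almost surely, for $(\beta,u)$ in any compact set and $n$ large, we obtain $\prod_j|\phi_j(u)|\le e^{-cnu^2}$. Also, locally uniformly,
\[
\prod_j\phi_j(u/\sqrt n)\to e^{-v(\beta)u^2/2},\qquad v(\beta)=a\,\ep[J^2\sech^2(\beta J)].
\]
Put $c_n=\nm{B}_\beta$. For any continuous integrable $g$ with compactly supported Fourier transform, Fourier inversion now gives
\[
\sup_r\Big|\sqrt n\,\nm{g(c_n+r\sqrt n-B)}_\beta-\varphi_{v(\beta)}(r)\int g\Big|\to0 .
\]
An integrable function of bounded variation lies between two such functions whose integrals are arbitrarily close \cite{vaaler}. Apply this to the supremum and infimum of $\varrho_\beta$ over short intervals of $\beta$. The last display then holds for $g=\varrho_\beta$, locally uniformly in $\beta$, and this is Condition 3.

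By Theorem \ref{thm:main} and the subsequence criterion, $\int_I\delta_n\to0$ in probability if and only if $L_n(I)/\sqrt n\to0$ in probability. The first variable is bounded. The second is bounded in $L^2$, by (\ref{eq:apriori}) and $|H|\le\sum_e|J_e|$. So we may pass to expectations.
\end{proof}

In both our models, the expected number of isolated edges avoiding the observed set has order $n$, provided $k\le n/2$ in the Viana--Bray case. Adding or deleting an edge changes this number by at most two, so its variance is $O(n)$. Hence Proposition \ref{prop:random} applies.

\section{Comparison of Nested Surfaces}

We cannot assume that $H$ obeys a central limit theorem. Instead we magnify the family of energy surfaces near a typical temperature, and obtain a limiting exponential family. For a real random variable $Y$, write $\sP_t$ and $\sE_t$ for probability and expectation under its law tilted by $e^{tY}$.

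\begin{lemma}\label{lem:blow}
Take a sequence in $\mathcal F$, functions $G_n\ge0$ with $\int_IG_n\to0$, and sets $S_n\subset I$ of measure at least $\eta>0$. There are $\beta_n\in S_n$ such that, writing $\beta_n(t)=\beta_n+t/\sqrt n$,
\begin{equation}\label{eq:local}
\int_{-T}^TG_n(\beta_n(t))\,dt\to0\quad\text{for every }T,
\end{equation}
and such that the following holds. Put $Y_n=(\en(\beta_n)-H)/\sqrt n$, and let $f_n$ be any functions of $\pi$ with $|f_n|\le1$. Then there are a bounded continuous function $h$, and a centred variable $Y$ with a continuous positive density and all exponential moments, such that along a subsequence:
\begin{enumerate}
\item[(i)] $\nm{f_n}_{\beta_n(t)}\to\sE_th(Y)$ and $\nm{Y_n}_{\beta_n(t)}\to\sE_tY$ for all $t$, and $\nm{f_nY_n}_{\beta_n}\to\sE_0[h(Y)Y]$.
\item[(ii)] If $y_n\to y$ and $E_n=\en(\beta_n)-y_n\sqrt n$, then $\int f_n\,d\nu_{E_n}\to h(y)$. Moreover the densities $d\pi\nu_{E_n}/d\pi\mu_{\beta_n}$ are uniformly bounded for large $n$.
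\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{eq:apriori}), the integral of $\var_\beta(H)/n$ over $I$ is bounded. Apply the Hardy--Littlewood maximal inequality to this function and to $G_n$. We find a constant $C$, and points $\beta_n\in S_n$ at distance at least $\eta/8$ from the ends of $I$, with the following property. On every interval centred at $\beta_n$ and contained in $I$, the average of $\var_\beta(H)/n$ is at most $C$, and that of $G_n$ is at most $C\int_IG_n$. This gives (\ref{eq:local}).

The function $\Lambda_n(t)=\log\nm{e^{tY_n}}_{\beta_n}$ has $\Lambda_n(0)=\Lambda_n'(0)=0$ and $\Lambda_n''(t)=\var_{\beta_n(t)}(H)/n$. Therefore
\begin{equation}\label{eq:subg}
\Lambda_n(t)\le Ct^2\qquad\text{for }|t|\le\eta\sqrt n/8 .
\end{equation}
Pass to a subsequence on which $\beta_n$ converges, and let $v=\lim v(\beta_n)$. Write $Y_n=X_n+N_n$, where
\[
X_n=\frac{\en(\beta_n)-c_n(\beta_n)-U}{\sqrt n},\qquad N_n=\frac{c_n(\beta_n)-B}{\sqrt n}.
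\]
Under $\mu_{\beta_n}$, the variable $N_n$ is independent of $(f_n,X_n)$. It converges in law to $N(0,v)$, by Condition 3 and because $\xi/\sqrt n\to0$ in probability. So $X_n$ is tight, and along a further subsequence $(f_n,X_n,N_n)$ converges in law to some $(f,X,N)$. Put $Y=X+N$. It has density $w(y)=\sE\varphi_v(y-X)$, and we define
\[
h(y)=\sE[f\varphi_v(y-X)]/w(y)=\sE[f\mid Y=y].
\]
Tilting $\mu_{\beta_n}$ by $e^{tY_n}$ gives $\mu_{\beta_n(t)}$, and (\ref{eq:subg}) supplies uniform integrability. This proves (i).

For (ii), Condition 3 gives $\sqrt n\,b_{\beta_n}(E_n-U)=\varphi_v(X_n-y)+o(1)$ uniformly. The mean of this function tends to $w(y)>0$, so both claims follow from (\ref{eq:bath}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Pinsker's inequality shows that (c) implies (a).

Suppose (b) holds and (c) fails. Along a subsequence, the relative entropy is at least $\eta$ on sets $S_n$ of measure at least $\eta$. Apply Lemma \ref{lem:blow} with $G_n=V_n/\sqrt n$. Choose $f_n$ to attain $\|\pi\nu_{E_n(\beta_n)}-\pi\mu_{\beta_n}\|$, or $f_n=0$ if this ensemble is undefined. By (\ref{eq:local}),
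\[
|\nm{f_n}_{\beta_n(t)}-\nm{f_n}_{\beta_n}|\le\int_{-|t|}^{|t|}G_n(\beta_n(s))\,ds\to0 .
\]
So $\sE_th(Y)$ does not depend on $t$, and $h$ is constant by uniqueness of Laplace transforms. We may assume that $(\en(\beta_n)-E_n(\beta_n))/\sqrt n$ converges. Then (ii) shows that the total variation distance tends to zero, and that the density $r_n$ is bounded. The relative entropy is at most $\nm{(r_n-1)^2}\le C\nm{|r_n-1|}\to0$, contradicting $\beta_n\in S_n$.

Now suppose (a) holds and (b) fails. By (\ref{eq:apriori}), $V_n/\sqrt n$ is bounded in $L^2(I)$. Hence, along a subsequence, it is at least $\eta$ on sets $S_n$ of measure at least $\eta$. Apply Lemma \ref{lem:blow} with $G_n=\delta_n$, and choose $f_n$ with $\nm{f_nY_n}_{\beta_n}\ge\eta/2$. Since
\[
\en(\beta_n(t))=\en(\beta_n)-\sqrt n\,\nm{Y_n}_{\beta_n(t)},
\]
parts (i) and (ii) give $\liminf\delta_n(\beta_n(t))\ge|h(\sE_tY)-\sE_th(Y)|$. By (\ref{eq:local}), Fatou's lemma and continuity, the right side vanishes for every $t$. Proposition \ref{prop:liou} below shows that $h$ is constant. Then $\sE_0[h(Y)Y]=0$, contradicting (i).
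\end{proof}

The step we have postponed is a Liouville theorem for exponential families. We use a Lyapunov function, as in recurrence proofs for Markov chains with zero drift.

\begin{proposition}\label{prop:liou}
Let $Y$ be centred, with a positive density on $\re$ and all exponential moments. If $h$ is bounded and continuous, and $\sE_th(Y)=h(\sE_tY)$ for every $t\in\re$, then $h$ is constant.
\end{proposition}

\begin{proof}
The map $t\mapsto\sE_tY$ is an increasing bijection of $\re$ fixing $0$. For $t\ge0$ we have $e^{ty}\le1$ when $y<0$, and $e^{ty}\ge1$ when $y\ge0$. Writing $Y^-=\max(-Y,0)$, it follows that
\[
\frac{\sE_tY^-}{\sP_t(0\le Y\le1)}\le\frac{\sE_0Y^-}{\sP_0(0\le Y\le1)} .
\]
Let $\psi(y)=|y|+A\one(|y|>1)$. If $y=\sE_tY>1$, then
\[
\sE_t\psi(Y)-\psi(y)=2\sE_tY^--A\,\sP_t(|Y|\le1).
\]
For $A$ large this is negative for all such $y$. The same argument applies to $y<-1$.

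For $\eta>0$, the function $h-\eta\psi$ is upper semicontinuous and tends to $-\infty$, so it attains its maximum. At a point $y=\sE_tY$ with $|y|>1$, its value is strictly less than its $\sP_t$-average. So the maximum is attained in $[-1,1]$. Letting $\eta\to0$, we see that $h$ attains its supremum at some point $\sE_tY\in[-1,1]$. Thus $\sE_th(Y)=\sup h$. Since $\sP_t$ has full support, $h$ is constant.
\end{proof}

Whether or not the marginals merge, the full ensembles are close on the thermodynamic scale. In particular, the failure in Theorem \ref{thm:vb} is not due to empty shells.

\begin{corollary}\label{cor:global}
Take a sequence in $\mathcal F$ with $\Delta>0$. For each $\eta>0$ there is $C$ such that, for large $n$ and all $\beta\in I$ outside a set of measure $\eta$, the ensemble $\nu_{\en(\beta)}$ is defined and
\[
D(\nu_{\en(\beta)}\|\mu_\beta)\le\tfrac12\log n+C .
\]
\end{corollary}

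\begin{proof}
Outside a set of measure $\eta$ we have $\var_\beta(H)\le C'n$. At these temperatures the variables $X_n$ above are uniformly tight, so $\nm{b_\beta(\en(\beta)-U)}_\beta\ge c/\sqrt n$. It remains to note that $d\nu_E/d\mu_\beta=\varrho_\beta(E-H)/\nm{b_\beta(E-U)}_\beta$, and that $\varrho_\beta$ is bounded.
\end{proof}

\section{The High Temperature Phase}

We now work in the Viana--Bray model, with $J$ as in Theorem \ref{thm:vb}. Put $\theta=\tanh(\beta J)$ and $\theta_e=\tanh(\beta J_e)$, and let
\[
\hat Z=2^{-n}\sum_\sigma\prod_e(1+\theta_e\sigma_e),\qquad\text{so that }\ep\hat Z=1.
\]
Write $R=n^{-1}\sum_i\sigma_i\sigma_i'$ for the overlap of two independent samples. We often use the Poisson identities for adding one edge. The next lemma is due to Guerra and Toninelli \cite{gt}. They state it for bounded $J$, so we repeat their argument.

\begin{lemma}\label{lem:gt}
If $\beta<\beta_c$, then $\ep\log\hat Z$ is bounded below. Hence $1/\hat Z$ is tight.
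\end{lemma}

\begin{proof}
Let $t=\ep\theta^2$. At mean degree $s\le\alpha$, put $u(s)=-\ep\log\hat Z$ and
\[
\Phi(s,\gamma)=\ep\log\big(\hat Z^2\nm{e^{\gamma nR^2/2}}\big).
\]
Adding an edge and using $\log(1+x)\le x$ gives $\partial_s\Phi\le t\,\partial_\gamma\Phi$. With $\gamma=(1-\alpha t)/2$, it follows that
\[
\Phi(s,\gamma)\le\Phi(0,\gamma+st)\le-\tfrac12\log(1-\gamma-st)\le C .
\]
Jensen's inequality then gives $\frac12\gamma n\,\ep\nm{R^2}\le C+2u(s)$. On the other hand, for a new random edge $e$,
\[
u'(s)=-\frac n4\ep\log\big(1-\theta^2\nm{\sigma_e}^2\big)\le\frac n2\,\ep\log\cosh(\beta J)\ \ep\nm{R^2}.
\]
Since $u(0)=0$, Gronwall's inequality bounds $u(\alpha)$. Tightness follows because $\ep(\log\hat Z)^+\le\ep\hat Z=1$.
\end{proof}

\begin{proposition}\label{prop:high}
If $\beta<\beta_c$ and $k=o(n)$, then $V_n(\beta)/\sqrt n\to0$ in probability.
\end{proposition}

\begin{proof}
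Condition on the graph and on the $|J_e|$. The signs $y_e$ of the couplings remain independent and uniform. Put $\vartheta_e(\beta)=\tanh(\beta|J_e|)$, and for $\tau\in\{\pm1\}^k$ define
\[
q_\beta(y,\tau)=2^{-(n-k)}\sum_{\sigma:\,\pi\sigma=\tau}\ \prod_e(1+\vartheta_e(\beta)y_e\sigma_e).
\]
Write $\int$ for the uniform average over $(y,\tau)$, so that $\int q_\beta=1$. The average of $q_\beta$ over $\tau$ alone is $\hat Z$, and $q_\beta/\hat Z$ is the density of $\pi\mu_\beta$. The quotient rule gives
\begin{equation}\label{eq:quot}
\ep[\hat ZV_n(\beta)]\le2\,\ep\int|\partial_\beta q_\beta| .
\end{equation}

We bound this by viewing $q_\beta$ as a noisy version of $\tilde q=q_{\beta'}$, where $\beta<\beta'<\beta_c$. Put
\[
\rho_e=\frac{\vartheta_e(\beta)}{\vartheta_e(\beta')},\qquad a_e=\partial_\beta\log\vartheta_e(\beta)=\frac{2|J_e|}{\sinh(2\beta|J_e|)} .
\]
Then $a_e^2\le C(\rho_e^{-2}-1)$. Indeed the ratio of the two sides is continuous in $|J_e|$, has a finite limit at $0$, and tends to zero at infinity.

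Take $\phi(y,\tau)$ with $|\phi|\le1$. Let $\psi(y,\tau)$ be the mean of $\phi(y',\tau)$, where the $y_e'$ are independent signs with means $\rho_ey_e$. Write $\partial_e$ for the derivative in $y_e$ of a multilinear function of $y$. Expansion in monomials gives
\[
\int\phi\,\partial_\beta q_\beta=\sum_ea_e\int\partial_e\psi\ \partial_e\tilde q .
\]
The covariance of $\phi(y',\tau)$ with $y'_e$ is $(1-\rho_e^2)\partial_e\psi/\rho_e$. Bessel's inequality therefore gives $\sum_e(\rho_e^{-2}-1)(\partial_e\psi)^2\le1$, and so $\sum_ea_e^2(\partial_e\psi)^2\le C$ pointwise.

Let $\tilde q^{\,e}$ be $\tilde q$ with the edge $e$ removed, so that $\tilde q=\tilde q^{\,e}+y_e\partial_e\tilde q$. As $\partial_e\psi$ does not depend on $y_e$, we have $\int(\partial_e\psi)^2\tilde q^{\,e}=\int(\partial_e\psi)^2\tilde q$. By Cauchy--Schwarz,
\[
\Big(\int|\partial_\beta q_\beta|\Big)^2\le C\sum_e\int\frac{(\partial_e\tilde q)^2}{\tilde q^{\,e}} .
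\]
Write $\nm{\cdot}_\tau$ for the Gibbs average at $\beta'$ conditioned on $\pi\sigma=\tau$. The ratio $\partial_e\tilde q/\tilde q^{\,e}$ equals $\vartheta_e(\beta')\nm{\sigma_e}_\tau$, with the average computed without $e$. Summing over the Poisson set of edges, we obtain
\begin{equation}\label{eq:fisher}
\ep\Big(\int|\partial_\beta q_\beta|\Big)^2\le\frac{C\alpha n}2\ \ep\int\tilde q\,\nm{R^2}_\tau .
\end{equation}

For any $\eta>0$, splitting according to whether $\tilde q\le\eta$ gives
\[
\tilde q\,\nm{R^2}_\tau\le\eta+\eta^2\tilde q+\eta^{-1}\tilde q^{\,2}\nm{\one(|R|>\eta)}_\tau .
\]
Let $g=\alpha\ep\tanh^2(\beta'J)<1$. Averaging over the edges first,
\[
\ep\int\tilde q^{\,2}\nm{\one(|R|>\eta)}_\tau=\ep\big[e^{gnR_0^2/2}\one(|R_0|>\eta)\big],
\]
where $nR_0$ is $k$ plus a sum of $n-k$ independent uniform signs. Now $R_0$ takes at most $n+1$ values, and $\pr(R_0=r)\le e^{-n(r-k/n)^2/2}$. Since $g<1$ and $k=o(n)$, the last expectation tends to zero.

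As $\eta$ is arbitrary, the right side of (\ref{eq:fisher}) is $o(n)$. We conclude using (\ref{eq:quot}) and Lemma \ref{lem:gt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vb}(a)]
By (\ref{eq:apriori}), $\ep\int_IV_n^2/n$ is bounded. So if $k=o(n)$, Proposition \ref{prop:high} gives $\ep L_n(I)=o(\sqrt n)$, and Proposition \ref{prop:random} gives equivalence.

Conversely, suppose $k\ge cn$ along a subsequence, where $0<c\le1/2$. Observing fewer spins cannot increase $\delta_n$, so we may take $k=\lfloor cn\rfloor$. With probability tending to one, the observed set contains $\lfloor a'n\rfloor$ isolated edges, for some $a'>0$. Their energy $B'$ is a function of $\pi$, and is independent of $H-B'$ under $\mu_\beta$. Testing against the sign of $B'-\nm{B'}$ gives $V_n\ge\nm{|B'-\nm{B'}|}$. This has order $\sqrt n$, by the central limit theorem in the proof of Proposition \ref{prop:random}. That proposition then rules out equivalence.
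\end{proof}

\section{A converse}

Fix $\beta$. Suppose a vertex $b$ meets exactly two edges, neither a loop, with couplings $J$ and $J'$. Let $s_b$ be the product of the spins at their other ends. Summing over $\sigma_b$ produces a factor proportional to $e^{K_bs_b}$, where
\[
2K_b=\log\cosh\beta(J+J')-\log\cosh\beta(J-J').
\]
Write $\dot K_b=\partial_\beta K_b$, so that $|\dot K_b|\le|J|+|J'|$. The law of the remaining spins depends on the pair only through $K_b$, but its speed also involves $\dot K_b$.

The pair $(K_b,\dot K_b)$ has a density on $\re^2$. To see this, put $F(x)=\log\cosh\beta x$ and $G(x)=x\tanh\beta x$. In the variables $x=J+J'$ and $y=J-J'$, the Jacobian is a constant multiple of $F'(x)G'(y)-F'(y)G'(x)$. This analytic function is not identically zero, since $G'/F'$ tends to $2/\beta$ at zero and to $1/\beta$ at infinity. So it vanishes only on a null set.

Let $\kappa(K_b)$ be the conditional mean, given $K_b$, of the distance between two conditionally independent copies of $\dot K_b$. We have just shown that $\kappa(K_b)>0$ almost surely.

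\begin{lemma}\label{lem:dec}
Fix a multigraph on $n$ vertices, and a set $\mathcal B$ of pairwise non-adjacent vertices of the above kind. Let $f$ be a function of the spins outside $\mathcal B$. Then, averaging over the couplings, for an absolute constant $c>0$,
\[
\ep|\cov_\beta(f,H)|\ge\frac c{\sqrt n}\sum_{b\in\mathcal B}\ep\big[\kappa(K_b)\,|\cov_\beta(f,s_b)|\big].
\]
\end{lemma}

\begin{proof}
Sum out the spins in $\mathcal B$ and differentiate $\nm{f}_\beta$. This gives
\[
-\cov_\beta(f,H)=\sum_{e\text{ not meeting }\mathcal B}J_e\cov_\beta(f,\sigma_e)+\sum_{b\in\mathcal B}\dot K_b\cov_\beta(f,s_b).
\]
Condition on all the $K_b$ and on the couplings not meeting $\mathcal B$. Every covariance on the right is then fixed, while the $\dot K_b$ remain independent. Take conditionally independent copies $\dot K_b'$, and put $w_b=(\dot K_b-\dot K_b')\cov_\beta(f,s_b)$. These variables are conditionally independent and symmetric. The triangle, Khintchine and Cauchy--Schwarz inequalities give in turn
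\[
\ep|\cov_\beta(f,H)|\ge\frac12\ep\Big|\sum_bw_b\Big|\ge c\,\ep\Big(\sum_bw_b^2\Big)^{1/2}\ge\frac c{\sqrt n}\sum_b\ep|w_b| .\qedhere
\]
\end{proof}

For a probability measure $\mu$ on $\{\pm1\}^N$, define
\[
\chi(\mu)=N^{-4}\sum_{i,j,i',j'}|\cov_\mu(\sigma_i\sigma_j,\sigma_{i'}\sigma_{j'})| .
\]
Let $\mu_n'$ be the Gibbs measure of the Viana--Bray graph with vertex $n$ and its edges deleted. We need the following weak form of replica symmetry breaking, which has long been predicted for diluted models \cite{vb,mott}.

\begin{proposition}\label{prop:rsb}
For each $\beta>\beta_c$ there is $c>0$ such that $\ep\chi(\mu_n')\ge c$ for all $n$ outside a set of density zero.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:vb}(b)]
It suffices to take $k=2$. Put $f=\sigma_1\sigma_2$. Let $\mathcal B$ consist of the vertices $b>n/2$ which meet exactly two edges, leading to distinct vertices of $\{3,\dots,\lfloor n/2\rfloor\}$. By Lemma \ref{lem:dec} and symmetry,
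\[
\ep V_n(\beta)\ge\frac{c\sqrt n}2\,\ep\big[\one(n\in\mathcal B)\,\kappa(K_n)\,|\cov_\beta(f,s_n)|\big].
\]
The edges at $n$ are independent of $\mu_n'$, and $\pr(n\in\mathcal B)\to\alpha^2e^{-\alpha}/8$. On this event the other spins have law proportional to $(1+ws_n)\mu_n'$, where $w=\tanh K_n$. Direct calculation gives
\[
\cov_\beta(f,s_n)=\frac{1-w^2}{(1+w\int s_n\,d\mu_n')^2}\,\cov_{\mu_n'}(f,s_n).
\]
The denominator is at most $4$. By exchangeability, for large $n$,
\[
\ep V_n(\beta)\ge c(\beta)\sqrt n\ \ep|\cov_{\mu_n'}(\sigma_1\sigma_2,\sigma_3\sigma_4)|\ge c(\beta)\sqrt n\,\Big(\ep\chi(\mu_n')-\frac6{n-1}\Big),
\]
with $c(\beta)>0$.

Let $A_j$ be the set of $\beta\in I$ for which $\{n:\ep V_n(\beta)<\sqrt n/j\}$ has density zero. By Proposition \ref{prop:rsb}, these sets cover $I\setminus\{\beta_c\}$, so some $A_j$ has positive measure $|A_j|$. By bounded convergence, the measure of $\{\beta\in A_j:\ep V_n(\beta)<\sqrt n/j\}$ tends to zero in Ces\`aro mean. Hence $\ep L_n(I)\ge|A_j|\sqrt n/(2j)$ on a set of $n$ of density one. By Proposition \ref{prop:random}, $\ep\int_I\delta_n$ cannot tend to zero along any subsequence of this set.
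\end{proof}

It remains to prove Proposition \ref{prop:rsb}. We compare the cavity increments of the free energy, as in Aizenman, Sims and Starr \cite{ass}, with the best replica symmetric value. Put $F_n=\ep\log\hat Z$.

Let $P$ and $P'$ be Poisson with means $\alpha$ and $\alpha/2$. Let the $\theta_j$ be copies of $\theta$, and let $i_j,i_j'$ be uniform on $\{1,\dots,N\}$, all independent. For $\mu$ on $\{\pm1\}^N$, with averages $\nm{\cdot}$, define
\[
\Psi(\mu)=\ep\log\Big\langle\frac12\sum_{s=\pm1}\prod_{j\le P}(1+s\theta_j\sigma_{i_j})\Big\rangle-\ep\log\Big\langle\prod_{j\le P'}(1+\theta_j\sigma_{i_j}\sigma_{i_j'})\Big\rangle .
\]
For a probability measure $\zeta$ on $[-1,1]$, take independent $x_j$ with law $\zeta$, and define
\[
S=\log\Big(\frac12\sum_{s=\pm1}\prod_{j\le P}(1+s\theta_jx_j)\Big),\quad T=\log(1+\theta x_1x_2),\quad\mathcal P(\zeta)=\ep S-\frac\alpha2\ep T .
\]
Each factor changes these logarithms by at most $2\beta|J_j|$. Thus $\Psi$ is bounded and $\mathcal P$ is weakly continuous. Let $p_*$ be the minimum of $\mathcal P$. Since $\theta$ is symmetric, it is attained at a symmetric $\zeta$.

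\begin{lemma}\label{lem:cav}
The limit $p=\lim F_n/n$ exists, and $\ep\Psi(\mu_n')\to p$ along a set of $n$ of density one.
\end{lemma}

\begin{proof}
The interpolation of Franz and Leone \cite{fl} gives $F_{n+m}\ge F_n+F_m$. Indeed, interpolate the edge rates linearly from two separate systems to a joint one. The derivative of the free energy is
\[
\frac\alpha2\sum_{r\ge1}\frac{\ep\theta^{2r}}{2r}\,\ep\big\langle nQ_1^2+mQ_2^2-(n+m)Q^2\big\rangle\ge0 .
\]
Here $Q_1$, $Q_2$ and $Q$ are the averages of $\sigma_i^1\cdots\sigma_i^{2r}$ over the two blocks and over their union, for $2r$ independent samples. As $F_n\le0$, the limit $p$ exists and is finite.

Put $\psi_n=\ep\Psi(\mu_n')$. Starting from the graph of $\mu_n'$, we obtain the model of size $n-1$ by adding a Poisson number of edges with mean $\alpha(n-1)/(2n)$. We obtain the model of size $n$ by adding a vertex with Poisson degree of mean $\alpha(n-1)/n$, and loops at rate $\alpha/(2n)$. Hence
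\begin{equation}\label{eq:inc}
F_n-F_{n-1}=\psi_n+O(1/n).
\end{equation}

Next, $\psi_{n+1}-\psi_n\to0$. The fraction $\iota$ of isolated vertices in the graph of $\mu_{n+1}'$ tends to $e^{-\alpha}$ in $L^1$. By symmetry,
\[
\ep[\Psi(\mu_{n+1}')\mid n\text{ is isolated}]=\ep[\iota\Psi(\mu_{n+1}')]/\ep\iota=\psi_{n+1}+o(1).
\]
Removing this isolated vertex changes $\Psi$ by $O(1/n)$. The remaining graph is within $o(1)$ in total variation of the graph of $\mu_n'$, because the Poisson means have order $n$ and differ by $O(1)$. So the left side is also $\psi_n+o(1)$.

For fixed $m$ we now have $m\psi_n=F_{n+m}-F_n+o(1)\ge F_m+o(1)$. Thus $\liminf\psi_n\ge p$. By (\ref{eq:inc}) the Ces\`aro means of $\psi_n$ tend to $p$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:rs}
For each $\eta>0$ there is $C_\eta$ such that $\Psi(\mu)\ge p_*-\eta-C_\eta\chi(\mu)$ for every $N$ and $\mu$.
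\end{lemma}

\begin{proof}
Write $\chi=\chi(\mu)$ and $M_{ij}=\nm{\sigma_i\sigma_j}$. Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be the eigenvalues of $M/N$. Comparing two pairings of four spins, the average of $|M_{ij}M_{i'j'}-M_{ii'}M_{jj'}|$ is at most $2\chi$. Multiplying the difference by $M_{ij}M_{i'j'}$ and averaging gives
\[
\Big(\sum_{r\ge2}\lambda_r^2\Big)^2\le\Big(\sum_r\lambda_r^2\Big)^2-\sum_r\lambda_r^4\le2\chi .
\]
Let $(m_im_j)$ be the leading term in the spectral decomposition of $M$. Then $m_i^2\le M_{ii}=1$, and the average of $|M_{ij}-m_im_j|$ is at most $(2\chi)^{1/4}$.

For any signs $A_{ij}$, the variance of $N^{-2}\sum A_{ij}\sigma_i\sigma_j$ is at most $\chi$. Hence $N^{-2}\sum_{i,j}|\cov_\mu(\sigma_i\sigma_j,g)|\le\sqrt\chi$ whenever $|g|\le1$. By induction, for independent uniform indices,
\[
\ep\big|\nm{\sigma_{i_1}\cdots\sigma_{i_{2r}}}-m_{i_1}\cdots m_{i_{2r}}\big|\le r\big(\sqrt\chi+(2\chi)^{1/4}\big).
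\]
Only even correlations occur in $\Psi$. By dominated convergence, $\Psi(\mu)-\mathcal P(N^{-1}\sum_i\delta_{m_i})$ tends to zero as $\chi\to0$, uniformly in $N$ and $\mu$. Since $\Psi$ is bounded, the lemma follows.
\end{proof}

For the last lemma we perturb the replica symmetric value by one step of symmetry breaking, in the spirit of Toninelli's argument \cite{ton} for the Sherrington--Kirkpatrick model. We use this special case of Theorem 3 of Panchenko and Talagrand \cite{pt}. Let $\zeta$ be symmetric and carried by $(-1,1)$, and let $\ep'$ average over the signs of the $x_j$ only. Then for $0<m<1$,
\begin{equation}\label{eq:pt}
\frac{F_n}n\le\frac1m\ep\log\ep'e^{mS}-\frac\alpha{2m}\ep\log\ep'e^{mT}.
\end{equation}

\begin{lemma}\label{lem:gap}
If $\beta>\beta_c$, then $p<p_*$.
\end{lemma}

\begin{proof}
Put $g=\alpha\ep\theta^2>1$. As in \cite{gt}, Taylor expansion shows that the uniform law on $\{\pm\eta\}$ has $\mathcal P=-\frac14g(g-1)\eta^4+o(\eta^4)$. So $p_*<0$, and a symmetric minimiser $\zeta$ is not the point mass at zero.

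Let $\zeta'$ be the law of $\tanh\sum_{j\le P}\artanh(\theta_jx_j)$. We claim that $\zeta'=\zeta$. If $S^{(j)}$ denotes $S$ with the $j$th factor omitted, then
\begin{equation}\label{eq:add}
S=S^{(j)}+\log(1+\theta_jx_jx^{(j)}),\qquad x^{(j)}=\tanh\sum_{l\ne j}\artanh(\theta_lx_l).
\end{equation}
Define the bilinear form
\[
Q(\zeta_1,\zeta_2)=\iint\ep\log(1+\theta xx')\,\zeta_1(dx)\zeta_2(dx')=-\sum_{r\ge1}\frac{\ep\theta^{2r}}{2r}\int x^{2r}d\zeta_1\int x^{2r}d\zeta_2 .
\]
Differentiate in the Poisson intensity, using (\ref{eq:add}). The derivative of $\mathcal P$ at $\zeta$ in the direction $\zeta'-\zeta$ is
\[
\alpha Q(\zeta'-\zeta,\zeta')-\alpha Q(\zeta'-\zeta,\zeta)=\alpha Q(\zeta'-\zeta,\zeta'-\zeta).
\]
By minimality this is non-negative, so $\zeta$ and $\zeta'$ have the same even moments. Both are symmetric, which proves the claim. In particular $\zeta$ is carried by $(-1,1)$.

Write $\var'$ for variance under $\ep'$. As $m\to0$, the right side of (\ref{eq:pt}) equals
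\[
p_*+\frac m2\Big(\ep\var'S-\frac\alpha2\ep\var'T\Big)+o(m).
\]
Here dominated convergence applies, by Hoeffding's lemma and $\ep J^2<\infty$. It suffices to show that the bracket is negative.

Let $\hat S(A)$, for $A\subset\{1,\dots,P\}$, be the Fourier--Walsh coefficients of $S$ as a function of the signs of the $x_j$. By (\ref{eq:add}) and $\zeta'=\zeta$,
\[
\ep\sum_A|A|\,\hat S(A)^2=\ep\sum_{j\le P}\artanh^2(\theta_jx_jx^{(j)})=\alpha\,\ep\artanh^2(\theta x_1x_2)=\alpha\,\ep\var'T .
\]
So the bracket equals $-\ep\sum_{A\ne\emptyset}(|A|/2-1)\hat S(A)^2$. Since $S$ is even, only sets of even size contribute, and every term in this sum is non-negative.

Finally, with positive probability $P=4$ and $x_1,\dots,x_4$ are non-zero. On this event the variables $u_j=\artanh|\theta_jx_j|$ have a joint density, and
\[
\hat S(\{1,2,3,4\})=\pm\frac1{16}\int_{\prod_j[-u_j,u_j]}(\log\cosh)^{(4)}(z_1+\dots+z_4)\,dz .
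\]
The integral is analytic in $(u_j)$. It is non-zero for small positive $u_j$, because $(\log\cosh)^{(4)}(0)=-2$. Hence it is almost surely non-zero, and the bracket is strictly negative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rsb}]
Take $\eta=(p_*-p)/3$, which is positive by Lemma \ref{lem:gap}. By Lemma \ref{lem:cav}, $\ep\Psi(\mu_n')\le p+\eta$ outside a set of density zero. For these $n$, Lemma \ref{lem:rs} gives $\ep\chi(\mu_n')\ge\eta/C_\eta$.
\end{proof}

\section{Finite Dimensions}

\begin{proof}[Proof of Theorem \ref{thm:ea}]
If $\pi$ records the spins in a fixed finite set $W$, then
\[
\max_{A\subset W}|\cov_\beta(\sigma_A,H)|\le V_n(\beta)\le\sum_{A\subset W}|\cov_\beta(\sigma_A,H)|.
\]
Odd sets contribute nothing. By Proposition \ref{prop:random}, (a) is therefore equivalent to
\begin{equation}\label{eq:ea}
\int_I\ep|\cov_\beta(\sigma_A,H)|\,d\beta=o(\sqrt n)\quad\text{for every finite even }A .
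\end{equation}

Assume (b). Apply Cauchy--Schwarz to $H$ and a suitably signed average of the $\sigma_{A+x}$. This gives
\[
\Big(\frac1n\sum_x|\cov_\beta(\sigma_{A+x},H)|\Big)^2\le\frac{\var_\beta(H)}{n^2}\sum_{x,x'}|\cov_\beta(\sigma_{A+x},\sigma_{A+x'})| .
\]
Translation invariance of the disorder and (\ref{eq:apriori}) now yield (\ref{eq:ea}).

Conversely, assume (\ref{eq:ea}). Choose $\beta$ uniformly in $I$ and $x$ uniformly in the torus, and put $f=\sigma_{A+x}$. Colour the torus properly with $2d+1$ colours, and apply Lemma \ref{lem:dec} to $\sigma_A$ and the vertices of degree two of each colour outside $A$. By translation invariance, and because $\kappa>0$ almost surely, each fixed vertex $b$ satisfies
\begin{equation}\label{eq:degtwo}
\one(b\text{ has degree two})\,\cov_\beta(f,s_b)\to0\quad\text{in probability.}
\end{equation}
We must deduce the same for $\cov_\beta(f,\sigma_{A'})$.

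Take a cube $W^\circ\supset A'$ of side at least three. Let $W$ consist of $W^\circ$ and its lattice neighbours. Let $\Gamma_n$ be the joint law of $f$ and $\sigma|_W$, under the Gibbs measure with all edges inside $W$ deleted. The pair $(\beta,\Gamma_n)$ is independent of the disorder inside $W$. The true joint law is obtained by tilting $\Gamma_n$ by $\exp(\beta\sum_{e\subset W}J_e\sigma_e)$, where $J_e=0$ for absent edges.

Pass to a subsequence along which $(\beta,\Gamma_n)$ converges in law to some $(\beta,\Gamma)$. Almost surely, $\Gamma$ has the following properties.
\begin{enumerate}
\item It is invariant under flipping all the spins in $W$, since $A$ is even.
\item The spins in $W^\circ$ are uniform, and independent of $f$ and the other spins. This holds for $\Gamma_n$ whenever $A+x$ misses $W$.
\item Every configuration on $W$ has positive probability. Indeed its $\Gamma_n$-probability is at least $2^{-|W|}\exp(-2\beta\sum|J_e|)$, the sum being over edges leaving $W$.
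\end{enumerate}
Let $h(\tau)$ be the mean of $f$ under $\Gamma$ given $\sigma|_W=\tau$. We claim that $h$ is constant.

Fix $u\in W\setminus W^\circ$. Let $b$ be its neighbour in $W^\circ$, and let $j$ be a neighbour of $b$ in $W^\circ$. With positive probability, $bu$ and $bj$ are the only edges present at $b$, and all edges inside $W$ not meeting $b$ are present. By (\ref{eq:degtwo}), almost surely the covariance of $f$ and $\sigma_u\sigma_j$ under the tilted $\Gamma$ vanishes for a set of these couplings of positive Lebesgue measure. It is analytic in the couplings, so it vanishes for all their values.

The set $W\setminus\{u,b\}$ is connected, since $d\ge2$. Given $\tau$, put $J_e=t\tau_e$ on its edges, set the other couplings to zero, and let $t\to\infty$. The tilted law tends to $\Gamma$ conditioned on $\sigma=\pm\tau$ on $W\setminus\{u,b\}$. By the three properties above, the vanishing covariance says that $h(\tau)$ is unchanged when $\tau_u$ is flipped. Since $u$ and $\tau$ were arbitrary, and $h$ does not depend on the spins in $W^\circ$, the claim follows.

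Tilting by a function of $\sigma|_W$ does not change $h$. So $f$ and $\sigma_{A'}$ are uncorrelated under every such tilt of $\Gamma$. This holds for each subsequential limit, and hence $\cov_\beta(f,\sigma_{A'})\to0$ in probability. Bounded convergence gives (b).
\end{proof}

\end{document}
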